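# Unbiasedness and Stability of the Circular-Leaky Filter from One Contraction Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nascimento and Sayed showed that the fixed-point circular-leaky LMS filter keeps its weights bounded and that, in the small step-size limit, it has no bias and the same mean-square error as LMS. This paper derives both results from one elementary inequality for matrix products, without averaging theory. For bounded data, the weights are bounded whenever $\mu(\alpha_0+\beta)<2$, where $\mu$ is the step-size, $\alpha_0$ is the full leakage, and $\beta$ bounds the squared norm of the regressors. This condition cannot be weakened. The performance result assumes in addition stationary uniform-mixing regressors with positive-definite covariance, iid noise, the usual linear model of rounding, a leakage threshold above the true taps, and a step-size bound. For fixed $\alpha_0$ and machine precision $\epsilon$, the steady-state bias is then $O((\mu+\epsilon^2/\mu)^r)$ for every $r\ge1$, and the mean-square error formula holds with explicit error terms. The leakage function may be discontinuous.

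**Index Terms**—Adaptive filter, bias, fixed-point arithmetic, leakage, persistence of excitation, stability.

## I. INTRODUCTION

The weights of the least-mean-squares (LMS) filter can drift without bound when its input is not persistently exciting. Constant leakage stops the drift, but it pulls the estimates toward the origin. The circular-leaky filter of Nascimento and Sayed [1], [2] inspects one tap per iteration and shrinks it only if it is large. The main result of [1] is that this removes both defects, even in fixed-point arithmetic. It has a stochastic half, on bias and mean-square error (MSE) [1, Th. 2], and a deterministic half, on boundedness [1, Th. 5].

In [1], the two halves have unrelated proofs. The first applies a general averaging theorem [3, ch. 9], which requires a smooth leakage function, and then transfers the MSE between the true, the partially averaged, and the LMS recursions. The second follows the largest tap through a sweep of the filter to verify that leakage eventually reaches it. The earlier paper [2] treats a discontinuous leakage function by deterministic arguments. We are not aware of a simpler subsequent proof of either half.

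The aim of this paper is to obtain both halves from one contraction lemma. Apart from elementary inequalities, the only outside results used are the ergodic theorem and Hoeffding's inequality. In particular, the required properties of LMS are proved and not quoted. Table I compares the two approaches.

**TABLE I. Comparison of the Two Analyses**

| | Proof in [1] | Proof given here |
|---|---|---|
| Boundedness | Tracking of the largest tap | Lemma 1 applied to a linear system |
| Stability condition | Sufficient | Best possible |
| Bias and MSE | Averaging theorem and two averaged systems | Lemma 1 applied to the difference from LMS |
| Form of the performance result | Small step-size approximation | Inequalities for each admissible step-size |
| Leakage function in that result | Differentiable | Measurable |

Several ingredients are borrowed. Lemma 1 is the classical persistence-of-excitation estimate [4], [5]. Its use for random matrix products, together with moment bounds, follows the approach of Guo [6] (see [7] for a recent development). Treating switched leakage as constant leakage plus a bounded term is familiar in adaptive control [8]. The MSE of LMS is obtained from an energy balance, as in [1, App. B] and [9], and starting LMS at the true weight vector is the usual way of isolating its variance [10]. Finally, [1, App. B] writes the leakage term as a nonnegative multiple of the weight error. We apply that device to the distance from a *running LMS filter*, and this is what makes averaging unnecessary.

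Section II defines the algorithms, and Section III proves the lemma. Sections IV and V state the performance and stability theorems and extend them to the switching-$\sigma$ algorithm. Section VI gives two examples that show the limits of the results. The rounding model and the two main proofs are in the appendices.

## II. MODELS AND ALGORITHMS

The measurements satisfy
$$y(k)=x_k^Tw_*+v(k),\qquad \|x_k\|^2\le\beta,\qquad |v(k)|\le v_{\max},\tag{1}$$
where $w_*\in\mathbb R^M$ is unknown. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|X\|_{L^p}=(\mathrm E\|X\|^p)^{1/p}$.

Let $\alpha_0>0$ and $0<C_1\le C_2$. A *leakage function* is any measurable $\alpha:\mathbb R\to[0,\alpha_0]$ such that
$$\alpha(t)=0\ \text{ if }|t|<C_1,\qquad \alpha(t)=\alpha_0\ \text{ if }|t|>C_2.\tag{2}$$
This includes both the smooth function of [1] and the hard limiter.

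*Circular-Leaky:* Let $P_k$ be the orthogonal projection onto coordinate $k\bmod M$. Starting from a deterministic $z_0$, the fixed-point weight estimates obey
$$z_{k+1}=z_k-\mu\alpha_kP_kz_k+\mu x_ke(k)+\delta_k,\qquad e(k)=y(k)-x_k^Tz_k.\tag{3}$$
Here $\alpha_k$ is the value of $\alpha$ at the inspected tap, adjusted for the rounding of the leaked tap. The vector $\delta_k$ collects the other rounding errors, and $\|\delta_k\|\le\delta_{\max}$. Appendix A shows that, with machine precision $\epsilon$, the factor $\alpha_k$ is a function of the inspected tap that satisfies
$$0\le\alpha_k\le\bar\alpha:=\alpha_0+\min\Big\{\alpha_0,\frac{\epsilon}{\mu C_1}\Big\},\qquad \alpha_k=0\ \text{ if }\|P_kz_k\|<C_1,\tag{4}$$
$$\|\mu(\alpha_0-\alpha_k)P_kz_k\|\le\mu\alpha_0C_2+\epsilon.\tag{5}$$
Nothing else about $\alpha_k$ will be used. Infinite precision is the case $\epsilon=\delta_{\max}=0$.

*Switching-$\sigma$:* This is (3) with $P_k=I$ and $\alpha_k=\alpha(\|z_k\|)$. As in [1], all of its rounding errors are placed in $\delta_k$. Properties (4) and (5) follow from (2).

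For both algorithms, (3) can be written as
$$z_{k+1}=z_k-\mu\alpha_kP_kz_k-\mu x_kx_k^T(z_k-w_*)+n_k,\tag{6}$$
where
$$n_k=\mu x_kv(k)+\delta_k,\qquad \|n_k\|\le\nu:=\mu\sqrt\beta\,v_{\max}+\delta_{\max}.$$

## III. DRIFT AND BIAS AS CONTRACTION PROBLEMS

Both problems will be reduced to recursions with coefficient matrices $I-B_k$, where $B_k$ is a regressor term plus a leakage term, each positive semidefinite. In the drift problem the leakage supplies the excitation, and in the bias problem the regressors supply it. The following lemma shows that the other term cannot undo the resulting contraction.

**Lemma 1 (Contraction):** Let $B_0,\dots,B_{N-1}$ be symmetric, with $0\le B_i\le bI$ and $b<2$. Then $\|I-B_i\|\le1$. If also $\sum_iB_i\ge\lambda I$ with $\lambda>0$, then
$$\|(I-B_{N-1})\cdots(I-B_0)\|\le e^{-c\lambda},\qquad c=c(N,b):=\frac{2-b}{2(1+Nb)^2}.$$

*Proof:* The eigenvalues of $I-B_i$ lie in $[-1,1]$, which gives the first claim. Take a unit vector $p_0$, and set $p_{i+1}=(I-B_i)p_i$ and $D^2=\sum_ip_i^TB_ip_i$. Since $B_i^2\le bB_i$,
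$$\|p_N\|^2\le1-(2-b)D^2,\qquad \|p_i-p_0\|\le\sum_j\|B_jp_j\|\le\sqrt{Nb}\,D.$$
Writing $p_0=p_i+(p_0-p_i)$ and using the triangle inequality,
$$\sqrt\lambda\le\Big(\sum_i\|B_i^{1/2}p_0\|^2\Big)^{1/2}\le D+\sqrt{Nb}\cdot\sqrt{Nb}\,D=(1+Nb)D.$$
Hence $\|p_N\|^2\le1-2c\lambda\le e^{-2c\lambda}$. ∎

## IV. STOCHASTIC ANALYSIS: BIAS AND MEAN-SQUARE ERROR

### A. Assumptions

In addition to (1), we make the assumptions of [1, Th. 2], except that the regressors need not have zero mean.

**A1)** The sequence $\{x_k\}$ is strictly stationary, with $R=\mathrm E\,x_kx_k^T>0$, and uniform mixing. The latter means that there are numbers $\phi(n)\to0$ such that $|\mathrm P(A'\mid A)-\mathrm P(A')|\le\phi(n)$ whenever $A$ has positive probability and is determined by $\{x_i\}_{i\le k}$, and $A'$ is determined by $\{x_i\}_{i\ge k+n}$.

**A2)** The noise $\{v(k)\}$ is iid, with zero mean and variance $\sigma_v^2$. The rounding error has the form $\delta_k=h(x_k,\omega_k)$, where $\{\omega_k\}$ is iid and $\mathrm E\,h(x,\omega_k)=0$ for every $x$. The sequences $\{x_k\}$, $\{v(k)\}$, and $\{\omega_k\}$ are mutually independent.

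Assumption A2 covers the standard linear rounding model of Appendix A. It also covers the simplification in [1], where $\delta_k$ is taken to be independent of all other quantities. Define
$$J=\frac{\mathrm E\|n_k\|^2}{2\mu},\qquad \tau=\frac{\nu^2}{\mu}.$$
In the standard model, $\tau=O(\mu+\epsilon^2/\mu)$ for $\mu\le1$, and $J$ is the familiar excess MSE of fixed-point LMS:
$$J=\frac{\mu(\sigma_v^2+\sigma_\eta^2)\operatorname{Tr}R}{2}+\frac{\sigma_d^2(M+\operatorname{Tr}R)}{2\mu}.\tag{7}$$
Here $\sigma_d^2=\epsilon^2/3$ is the variance of one rounding error, and $\sigma_\eta^2$ is the variance of the error in the inner product $x_k^Tz_k$.

### B. Circular-Leaky Algorithm

**Theorem 1 (Steady State of Circular-Leaky):** Assume (1), A1, A2, and $0<\mu\le1$. Suppose that $C_0$ and $b$ satisfy
$$\|w_*\|_\infty<C_0<C_1,\qquad \mu\beta+\mu\bar\alpha\,\frac{C_1}{C_1-C_0}\le b<2.\tag{8}$$
Then for each $r\ge1$ there is a constant $K$, depending only on $r,b,\beta,C_0,w_*$ and the law of $\{x_k\}$, such that
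$$\limsup_{k\to\infty}\|\mathrm Ez_k-w_*\|\le K\alpha_0\tau^r,\tag{9}$$
and the lower and upper limits of $\big(\mathrm Ee(k)^2-\sigma_v^2\big)^{1/2}$ both lie in the interval
$$\left[\sqrt J-K\alpha_0\tau^r,\ \ \sqrt{\frac{J}{1-\mu\beta/2}}+K\alpha_0\tau^r\right].\tag{10}$$

*Proof:* See Appendix B. ∎

To recover [1, Th. 2], fix the data model, $\alpha_0$, and any $C_1>\|w_*\|_\infty$. Since $\bar\alpha\le2\alpha_0$, condition (8) holds with fixed $C_0$ and $b$ for all small $\mu$. Take $v_{\max}=\operatorname{ess\,sup}|v(k)|$, so that (7) gives $\tau=O(J)$. As $\mu\to0$ and $\epsilon^2/\mu\to0$, we obtain in steady state, for every $r\ge1$,
$$\mathrm Ez_k=w_*+O(\tau^r),\qquad \mathrm Ee(k)^2=\sigma_v^2+J\,\big[1+O(\mu)+O(\tau^r)\big].\tag{11}$$

The averaging argument of [1] establishes unbiasedness in the small step-size limit, and (11) is a quantitative form of that statement. Exact unbiasedness at a fixed $\mu$ is false in general, as Section VI-A shows.

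The regime $\epsilon^2/\mu\to0$ contains the one considered in [1]. There, the linear rounding model is restricted to step-sizes at which adaptation does not stall [1, footnote 6]. Since $\mu e(k)$ rounds to zero when its magnitude is below $\epsilon$, this calls for $\epsilon=O(\mu)$. Theorem 1 itself imposes no relation between $\epsilon$ and $\mu$ beyond (8). It also applies to designs in which $\mu\alpha_0$ is held fixed subject to (8), because $K$ does not depend on $\alpha_0$.

### C. Switching-$\sigma$ Algorithm

**Theorem 2 (Steady State of Switching-$\sigma$):** Theorem 1 holds for the switching-$\sigma$ algorithm if $\|w_*\|_\infty$ is replaced by $\|w_*\|$ in (8).

*Proof:* Only Step 1 of Appendix B changes. Replace $|t|$, $|s|$, and $\|w_*\|_\infty$ there by $\|z_k\|$, $\|u_k\|$, and $\|w_*\|$. The first two cases are as before. In the third case, put $g=\alpha_kz_k$. Then
$$g^Td_k\ge\alpha_k\|z_k\|^2(1-C_0/C_1)\ge\|g\|^2/\Gamma>0.$$
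The matrix $G_k=gg^T/(g^Td_k)$ therefore satisfies $G_kd_k=g$ and $0\le G_k\le\Gamma I$. Use it in place of $\gamma_kP_k$. ∎

## V. DETERMINISTIC ANALYSIS: STABILITY

The next result needs no excitation and no statistical assumption. In particular, the rounding errors may have nonzero mean.

**Theorem 3 (Stability):** Assume (1) and
$$0<\mu(\alpha_0+\beta)<2.\tag{12}$$
Then the fixed-point circular-leaky and switching-$\sigma$ algorithms are bounded-input bounded-state stable. More precisely,
$$\|z_k\|\le\kappa^{\lfloor k/M\rfloor}\|z_0\|+\frac{MF}{1-\kappa},\tag{13}$$
where
$$\kappa=\exp\big[-\mu\alpha_0\,c\big(M,\mu(\alpha_0+\beta)\big)\big]<1,\qquad F=\mu\alpha_0C_2+\epsilon+\mu\beta\|w_*\|+\nu.$$

*Proof:* See Appendix C. ∎

Section VI-B shows that circular-leaky can diverge on bounded data whenever $\mu(\alpha_0+\beta)\ge2$. Thus every condition on $\mu,\alpha_0,\beta,M$ that guarantees stability implies (12), and Theorem 3 contains [1, Th. 5].

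## VI. TWO EXAMPLES

These examples are not used in the proofs.

### A. The Bias Need Not Vanish at a Fixed Step-Size

Take exact arithmetic, $M=1$, $w_*=z_0=1$, $C_1=3/2$, $C_2=7/4$, and any $\mu\le1/(1+\alpha_0)$. Let all $x_k$ and $v(k)$ be independent and equal to $\pm1$ with equal probability. Then
$$z_{k+1}=(1-\mu)z_k-\mu\alpha_kz_k+\mu\big(1+x_kv(k)\big),$$
so $z_k\in[0,2]$. If $\mathrm Ez_k\to1$, taking expectations forces $\mathrm E\,\alpha_kz_k\to0$.

Choose $L$ with $2(1-\mu)^L\le1/8$. With probability $2^{-L}$, we have $x_iv(i)=1$ for all $k\le i<k+L$, and then
$$2-z_{k+L}\le\frac18+\sum_{i=k}^{k+L-1}\alpha_iz_i.$$
On this event, either the sum is at least $1/8$ or $z_{k+L}>C_2$. Therefore $\sum_{i=k}^{k+L}\mathrm E\,\alpha_iz_i\ge2^{-L}\min\{1/8,\alpha_0\}$ for every $k$, and $\mathrm Ez_k$ does not converge to $w_*$.

### B. Condition (12) Cannot Be Weakened

Suppose that $\beta>0$ and $a:=\mu(\alpha_0+\beta)\ge2$. Let $w_*=0$, and let $x_k$ be $\sqrt\beta$ times the basis vector of the inspected tap. Each tap then changes once per sweep. A tap $t$ with $|t|>C_2$ becomes
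$$(1-a)t+\mu\sqrt\beta\,v(k),$$
up to a rounding error of at most $\epsilon+\delta_{\max}$. Choose $v(k)=\pm v_{\max}$ with the sign of $(1-a)t$, where $\mu\sqrt\beta\,v_{\max}>\epsilon+\delta_{\max}$. Since $|1-a|\ge1$, the magnitude of this tap grows by at least a fixed positive amount in every sweep.

## VII. CONCLUDING REMARKS

The circular-leaky filter can be compared with two linear filters. Its update differs by a bounded term from that of a filter with leakage permanently on, and this gives stability. Its difference from LMS is driven only by the rare excursions of LMS beyond $C_0$, and this gives the bias and MSE bounds.

Neither comparison differentiates the leakage function. Theorem 1 therefore also covers the hard limiter, which [1, Sec. VIII] identifies as lying outside the reach of its averaging analysis.

## APPENDIX A
## THE FIXED-POINT UPDATE

As in [1], products are rounded to the nearest point of a grid of spacing $2\epsilon$, additions are exact, and the error in forming the coefficient $\mu\alpha(t)$ is neglected. Overflow is not modeled. The bound (13) gives a range that suffices for the weights.

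Let $t$ be the inspected tap. Since $t$ is itself a grid point, rounding $(1-\mu\alpha(t))t$ causes an error of at most $\min\{\epsilon,\mu\alpha(t)|t|\}$. Write the rounded value as $(1-\mu\alpha_k)t$, with $\alpha_k=0$ if $t=0$. Then
$$\mu|\alpha_k-\alpha(t)|\,|t|\le\min\{\epsilon,\mu\alpha(t)|t|\}.$$
Together with (2), this gives (4) and (5).

Let $\eta_k$, $\xi_k$, and $\zeta_k$ be the errors made in computing $e(k)$, in multiplying it by $\mu$, and in multiplying the result by $x_k$. Then
$$\delta_k=x_k(\mu\eta_k+\xi_k)+\zeta_k,\qquad |\eta_k|\le M\epsilon,\quad|\xi_k|\le\epsilon,\quad\|\zeta_k\|_\infty\le\epsilon,$$
so we may take $\delta_{\max}=\big(\sqrt\beta(\mu M+1)+\sqrt M\big)\epsilon$.

The standard linear model treats $\eta_k$, $\xi_k$, and the entries of $\zeta_k$ as zero-mean iid sequences, independent of one another and of the data. The first has variance $\sigma_\eta^2$, and the others have variance $\sigma_d^2$. Then A2 holds with $\omega_k=(\eta_k,\xi_k,\zeta_k)$, and
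$$\mathrm E\|n_k\|^2=\mu^2(\sigma_v^2+\sigma_\eta^2)\operatorname{Tr}R+\sigma_d^2(M+\operatorname{Tr}R),$$
which is (7).

## APPENDIX B
## PROOF OF THEOREM 1

The letter $K$ denotes constants with the dependence stated in the theorem. They may also depend on a moment order $p$ when one appears.

Let $u_k=w_*+\theta_k$ be the LMS filter that starts at $w_*$ and is driven by the same $x_k$ and $n_k$:
$$\theta_{k+1}=(I-\mu x_kx_k^T)\theta_k+n_k,\qquad\theta_0=0.\tag{B.1}$$
By (6), the difference $d_k=z_k-u_k$ satisfies
$$d_{k+1}=(I-\mu x_kx_k^T)d_k-\mu\alpha_kP_kz_k.$$

*Step 1 (Absorbing the leakage):* Let $t$ and $s$ be the inspected taps of $z_k$ and $u_k$, and let $\Gamma=\bar\alpha C_1/(C_1-C_0)$. We write $\alpha_kP_kz_k=\gamma_kP_kd_k+f_k$, with $0\le\gamma_k\le\Gamma$, as follows.

1. If $\alpha_k=0$, take $\gamma_k=0$ and $f_k=0$.
2. If $\alpha_k>0$ and $|s|>C_0$, take $\gamma_k=\alpha_k$ and $f_k=\alpha_kP_ku_k$.
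3. If $\alpha_k>0$ and $|s|\le C_0$, then $|t|\ge C_1$ by (4). Take $\gamma_k=\alpha_k/(1-s/t)$ and $f_k=0$.

With $B_k=\mu(x_kx_k^T+\gamma_kP_k)$, condition (8) gives
$$d_{k+1}=(I-B_k)d_k-\mu f_k,\qquad \mu x_kx_k^T\le B_k\le bI.\tag{B.2}$$
Put $\Delta=C_0-\|w_*\|_\infty$. In the second case, $\|\theta_k\|\ge\Delta$, and so $|s|\le\|w_*\|_\infty+\|\theta_k\|\le C_0\|\theta_k\|/\Delta$. Hence, in all cases,
$$\|f_k\|\le2\alpha_0C_0\big(\|\theta_k\|/\Delta\big)^{2r}.\tag{B.3}$$

*Step 2 (One bound for both transition matrices):* A stationary uniform-mixing sequence is ergodic, so $N^{-1}\sum_{l<N}x_lx_l^T\to R>0$ almost surely. Fix $N$ such that
$$\mathrm P\Big(\sum_{l<N}x_lx_l^T\ge I\Big)\ge\frac34,\qquad\phi(N)\le\frac14.$$
Call the block $\{2mN,\dots,2mN+N-1\}$ *good* if the sum of $x_lx_l^T$ over it is at least $I$. The blocks are separated by gaps of length $N$. Each is therefore good with conditional probability at least $1/2$, given which earlier blocks were good.

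Let $c=c(N,b)\le1$. Let $m_{k,i}$ be the number of good blocks contained in $[i,k)$, and put $\rho_{k,i}=e^{-c\mu m_{k,i}}\le1$. This variable depends only on the regressors. By Lemma 1 with $\lambda=\mu$, it bounds the norm of the transition matrix from time $i$ to time $k$ in both (B.1) and (B.2).

The interval $[i,k)$ contains at least $(k-i)/(2N)-2$ blocks. By successive conditioning, each contributes to $\mathrm E\rho_{k,i}$ a factor of at most $(1+e^{-c\mu})/2\le e^{-c\mu/4}$, where we used $c\mu\le1$. Thus, for $p\ge1$,
$$\mathrm E\rho_{k,i}^p\le\mathrm E\rho_{k,i}\le2e^{-c\mu(k-i)/(8N)},\qquad\text{so that}\qquad\sum_{i=1}^k\|\rho_{k,i}\|_{L^p}\le\frac K\mu.\tag{B.4}$$

*Step 3 (Bias):* Let $\Phi_{k,i}$ be the transition matrix of (B.1). Then
$$\theta_k=\sum_{i=1}^k\Phi_{k,i}\,n_{i-1}.\tag{B.5}$$
Given the whole regressor sequence, the summands are independent, have zero mean, and have norms at most $\nu\rho_{k,i}$. In particular, $\mathrm E\theta_k=0$.

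Hoeffding's inequality [11] states that independent zero-mean scalars with $|Y_i|\le a_i$ satisfy $\mathrm P(|\sum Y_i|>y)\le2\exp\big(-y^2/(2\sum a_i^2)\big)$. Integration gives $\mathrm E|\sum Y_i|^{2p}\le K(\sum a_i^2)^p$. Apply this conditionally to each coordinate of (B.5). Using $\rho_{k,i}^2\le\rho_{k,i}$ and (B.4),
$$\mathrm E\|\theta_k\|^{2p}\le K\nu^{2p}\,\mathrm E\Big(\sum_{i=1}^k\rho_{k,i}\Big)^p\le K\tau^p.\tag{B.6}$$
With $p=4r$, (B.3) and (B.6) give $\|f_k\|_{L^4}\le K\alpha_0\tau^r$. Solving (B.2) and applying the Cauchy–Schwarz inequality,
$$\|d_k\|_{L^2}\le\|\rho_{k,0}\|_{L^2}\|d_0\|+\mu\sum_{i=1}^k\|\rho_{k,i}\|_{L^4}\|f_{i-1}\|_{L^4}.$$
By (B.4),
$$\limsup_{k\to\infty}\|d_k\|_{L^2}\le K\alpha_0\tau^r.\tag{B.7}$$
Since $\mathrm Ez_k-w_*=\mathrm Ed_k$, this proves (9).

*Step 4 (Mean-square error):* The summands in (B.5) are orthogonal in $L^2$, and $\{(x_k,n_k)\}$ is stationary. Therefore
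$$\mathrm E\|\theta_k\|^2=\sum_{j=1}^k\mathrm E\|\Phi_{j,1}n_0\|^2.$$
This sequence is nondecreasing, and it is bounded by (B.6), so its increments tend to zero. Now take squared norms in (B.1). The cross term has zero mean by A2, and hence
$$\mathrm E\|\theta_{k+1}\|^2-\mathrm E\|\theta_k\|^2=2\mu J-\mu\,\mathrm E\big[(2-\mu\|x_k\|^2)(x_k^T\theta_k)^2\big].$$
Because $0\le\|x_k\|^2\le\beta$, the lower and upper limits of $\mathrm E(x_k^T\theta_k)^2$ lie between $J$ and $J/(1-\mu\beta/2)$.

Finally, $v(k)$ has zero mean and is independent of $(x_k,z_k)$, so
$$\big(\mathrm Ee(k)^2-\sigma_v^2\big)^{1/2}=\|x_k^T\theta_k+x_k^Td_k\|_{L^2}.$$
The right-hand side differs from $\|x_k^T\theta_k\|_{L^2}$ by at most $\sqrt\beta\,\|d_k\|_{L^2}$. With (B.7), this proves (10). ∎

## APPENDIX C
## PROOF OF THEOREM 3

Add and subtract $\mu\alpha_0P_kz_k$ in (6). This gives
$$z_{k+1}=(I-B_k)z_k+q_k,\qquad B_k=\mu(x_kx_k^T+\alpha_0P_k),$$
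where $q_k=\mu(\alpha_0-\alpha_k)P_kz_k+\mu x_kx_k^Tw_*+n_k$. By (5), $\|q_k\|\le F$.

We have $0\le B_k\le\mu(\alpha_0+\beta)I$. Any $M$ consecutive projections $P_k$ sum to at least $I$, so any $M$ consecutive matrices $B_k$ sum to at least $\mu\alpha_0I$. Lemma 1 now gives
$$\|z_{k+M}\|\le\kappa\|z_k\|+MF,$$
and also $\|z_j\|\le\|z_0\|+MF$ for $0\le j<M$. Iterating proves (13). ∎

## REFERENCES

[1] V. H. Nascimento and A. H. Sayed, "Unbiased and stable leakage-based adaptive filters," *IEEE Trans. Signal Processing*, vol. 47, no. 12, pp. 3261–3276, 1999.

[2] V. H. Nascimento and A. H. Sayed, "An unbiased and cost-effective leaky-LMS filter," in *Proc. 30th Asilomar Conf. Signals, Systems, and Computers*, 1996.

[3] V. Solo and X. Kong, *Adaptive Signal Processing Algorithms: Stability and Performance*. Prentice-Hall, 1995.

[4] M. M. Sondhi and D. Mitra, "New results on the performance of a well-known class of adaptive filters," *Proc. IEEE*, vol. 64, 1976.

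[5] B. D. O. Anderson and C. R. Johnson, Jr., "Exponential convergence of adaptive identification and control algorithms," *Automatica*, vol. 18, 1982.

[6] L. Guo, "Stability of recursive stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 32, 1994.

[7] Y. Jin, X. Zheng, and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995, 2026.

[8] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice-Hall, 1996.

[9] N. R. Yousef and A. H. Sayed, "Fixed-point steady-state analysis of adaptive filters," *Int. J. Adapt. Control Signal Process.*, vol. 17, pp. 237–258, 2003.

[10] A. Défossez and F. Bach, "Constant step size least-mean-square: Bias-variance trade-offs and optimal sampling distributions," arXiv:1412.0156, 2014.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
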